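\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{C\arabic{condition}}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\QN}{\mathbb{Q}_N}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\seff}{\sigma^2_{\mathrm{eff}}}
\newcommand{\IF}{\mathrm{IF}}
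\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\allowdisplaybreaks

\title{Doubly robust estimation of the average treatment effect without
strong positivity: the smallest variance attainable under the product
rate condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjusting for many covariates protects against confounding, but it can push
propensity scores toward zero and make doubly robust estimators unstable.
D\'iaz (2018) proposed to stabilize them with the $e$-score, and stated an
asymptotic variance that can fall below the efficiency bound. We determine how
far the variance can be reduced when the nuisance estimators are known only
to be consistent, with a product of errors that is $o_P(n^{-1/2})$. Our
estimator learns which blocks of covariates are independent and which
interactions between blocks enter the outcome regression, and it balances only
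those interactions. It is doubly robust and asymptotically linear, with no
Donsker condition, no smoothness, and no rate for any auxiliary regression.
If the outcome variance is bounded away from zero, its asymptotic variance
never exceeds the efficiency bound. It can be finite when that bound and the
$e$-score variance are both infinite, even if there are no instrumental
variables. For continuous covariates we prove a matching lower bound, valid
outside a meagre set of distributions, even for estimators that are told the
propensity score and the structure. We also show that no estimator can attain
the $e$-score influence function in general.
\end{abstract}

\section{Introduction}

An observational study identifies a causal effect if the measured covariates
remove confounding and every covariate stratum has some chance of receiving
treatment. Each added covariate can make the first requirement more credible
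and the second more fragile. The clearest case is an instrumental variable,
which predicts treatment but not the outcome. It raises the nonparametric
efficiency bound, possibly to infinity, without removing any bias
\citep{hahn2004}. The bound is lower when the analyst knows restrictions on
the outcome regression or independences among the covariates
\citep{graham2011,rotnitzky2020,guo2023,chang2026}, but such knowledge is
seldom available.

Doubly robust estimators combine an estimate of the outcome regression with an
estimate of the propensity score. Under strong positivity, their cross-fitted
versions attain the nonparametric bound as soon as both estimates are
consistent and the product of their $L_2$ errors is $o_P(n^{-1/2})$
\citep{chernozhukov2018}. We call this the \emph{product rate condition}. It
places no other demand on how the estimates were produced, which is why it
suits machine learning. When the bound is infinite, clipping the weights can
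preserve valid inference, but at a rate slower than $n^{-1/2}$
\citep{dorn2025}.

Collaborative estimators aim to go below the bound by adjusting only for what
matters to the outcome \citep{vdl2010}. \citet{diaz2018} replaces the
propensity score by a summary called the $e$-score, and \citet{benkeser2020}
replace it by the probability of treatment given the outcome regression.
\citet{christgau2024} and \citet{clivio2026} study which representations of
the covariates give the best efficiency and overlap. The most general
asymptotic theory that we know is that of \citet{vdl2023}, whose estimators
attain the bound of a learned submodel; \citet{deaguas2026} treats learned
collaborative representations. The limit theorems in this literature rest on
conditions beyond the product rate, such as a rate for the reduced propensity
score or for the representer of the working model, or high-level conditions on
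the selection step. The balancing estimator of \citet{hirshberg2021} instead
requires a known Donsker class containing the regression error. This leaves
open which of these gains are available under the product rate condition
alone.

Our main contribution is an estimator that strengthens the asymptotic
linearity theorem of \citet{diaz2018} in three ways. First, the product rate
is its only rate condition; the Donsker condition and the rate for an
auxiliary regression are dropped. Second, positivity is required only on a
subspace determined by the outcome regression. Third, provided the outcome
variance is bounded away from zero, the asymptotic variance is at most the
efficiency bound, and at most the variance of an oracle that discards all
instruments independent of the remaining covariates. Our second contribution
is a matching lower bound. Together the two results give a simple rule: the
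attainable variance is the semiparametric bound for the structure of the
outcome regression, \emph{after each covariate has been replaced by the whole
block of covariates that are dependent with it}. We also show that the
influence function stated by \citet{diaz2018} is not attainable in general, so
that a correct theorem has to change its conclusion as well as its conditions.

Several of our tools are classical. We use the decomposition of
\citet{hoeffding1948}, marginal integration \citep{linton1995}, minimum
variance balancing weights \citep{zubizarreta2015,hirshberg2021}, variances of
permutation statistics \citep{hoeffding1951}, and tests based on
characteristic functions \citep{bierens1982,szekely2007}. The selection step
is of Hodges' type. The lower bound builds on the observation of
\citet{ritov1990} and \citet{robins1997} that information bounds may be
unattainable without smoothness. It uses random sign perturbations as in
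\citet{robins2009} and \citet{balakrishnan2023}, and a category argument in
the spirit of \citet{putter1996}. To our knowledge the variance characterized
here, and its attainment under the product rate condition, are new.

\section{Notation and Inferential Problem}

We observe $n$ independent copies of $O=(W,A,Y)\sim\PP$, where
$W\in\mathbb{R}^d$ is a vector of covariates, $A\in\{0,1\}$ is the treatment,
and $Y\in[0,1]$ is the outcome. Both $d$ and $\PP$ are fixed. We write $Pf$
for $\int f\dd P$, $\Pn$ for the empirical distribution, and $\|\cdot\|$ for
the $L_2(\PP)$ norm. Put
\begin{gather*}
g(w)=\PP(A=1\mid W=w),\qquad m(w)=E(Y\mid A=1,W=w),\\
\sigma^2(w)=\var(Y\mid A=1,W=w).
\end{gather*}
Let $Y_1$ be the counterfactual outcome under treatment. The next two
assumptions are in force throughout.

\begin{assumption}[No unmeasured confounders]\label{a:unconf}
$Y_1$ and $A$ are conditionally independent given $W$.
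\end{assumption}
\begin{assumption}[Weak positivity]\label{a:weak}
$g(W)>0$ almost surely.
\end{assumption}

They identify $E(Y_1)$ as $\theta=\PP m$, which is our target. The control
mean is handled by relabeling the arms, and the two linear expansions subtract
to give one for the average treatment effect. By \emph{strong positivity} we
mean that $g(W)\geq\epsilon$ almost surely for some $\epsilon>0$.

\subsection{Existing estimators and asymptotic properties}

For a weight function $\alpha$, let
\[
D_\alpha(O)=A\alpha(W)\{Y-m(W)\}+m(W)-\theta .
\]
The nonparametric efficiency bound is
$\seff=\PP D_{1/g}^2=\PP(\sigma^2/g)+\var\{m(W)\}$ \citep{hahn1998}. Under
strong positivity, the cross-fitted augmented inverse probability weighted
estimator, with $\hat g$ bounded away from zero, attains it under the
following condition.

\begin{condition}[Product rate]\label{c:prod}
$\|\hat m-m\|=o_P(1)$, $\|\hat g-g\|=o_P(1)$, and
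$\|\hat m-m\|\,\|\hat g-g\|=o_P(n^{-1/2})$.
\end{condition}

Let $p=\PP(A=1)$ and $g_m(W)=\PP\{A=1\mid m(W)\}$. Theorem~3 of
\citet{diaz2018} states that a targeted estimator built on an estimated
$e$-score $\hat e$ is asymptotically linear with influence function
$D_{\alpha_e}$, where
\begin{equation}\label{eq:alphae}
\alpha_e=\frac1g\Big(1-\frac{g_m-g}{p}\Big)=\frac1p+\frac{1-g_m/p}{g}.
\end{equation}
Its hypotheses are strong positivity, \ref{c:prod}, a Donsker condition, and
$\|\hat m-m\|\,\|\hat q-q\|=o_P(n^{-1/2})$. Here $q$ is the regression of
$A(1/\hat e-1/\hat g)$ on $\hat m(W)$. Under other regularity conditions,
\citet{benkeser2020} obtain the influence function $D_{1/g_m}$.

The weight (\ref{eq:alphae}) still divides by $g$ wherever $g_m\neq p$, and
its variance can exceed $\seff$, as D\'iaz notes. There is also a more basic
obstacle.

\begin{proposition}\label{prop:lecam}
Let $W$ be uniform on $[0,1]\times\{0,1\}$, let $g(w)=1/4+w_2/2$, and fix the
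law of $Y$ given $(A=0,W)$. Given $(A=1,W=w)$, let $Y$ be Bernoulli with mean
\[
m_\beta(w)=\frac12+\frac{w_1-1/2}{10}+\frac{\beta}{g(w)},\qquad |\beta|<1/10 .
\]
No estimator of $\theta$ is asymptotically linear with influence function
$D_{\alpha_e}$ at every $\beta$. The same is true of $D_{1/g_m}$.
\end{proposition}

In this model the law of $(W,A)$ is known, so one may take $\hat g=g$ and
$\hat q=q$. One may also take $\hat m=m_{\hat\beta}$, where $\hat\beta$ is
$\Pn[A\{Y-m_0(W)\}]$ truncated to $[-1/10,1/10]$. Both rate conditions then
hold. So does the Donsker condition, read as requiring the estimates to lie in
a fixed Donsker class: $\hat m$ ranges over a line segment, and $\hat e$ is a
function of the binary variable $W_2$. Hence the stated hypotheses do not
suffice. The proof of Lemma~1 of \citet{diaz2018} sets to zero a term that
equals, up to sign, $E\cov\{A(1/\hat e-1/\hat g),\,m-\hat m\mid\hat m\}$. This
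term is in general of first order in $\hat m-m$. In the next section we
construct weights for which the first order term vanishes.

\section{Collaborative double robustness based on block weights}

Call a partition of $\{1,\dots,d\}$ \emph{independent} if the corresponding
subvectors of $W$ are mutually independent. The common refinement of two
independent partitions is independent, so there is a finest one. We denote it
by $B_1,\dots,B_k$ and call $X_b=W_{B_b}$ the \emph{blocks}. This is a
definition and not an assumption, since $k$ may equal one. For
$S\subseteq\{1,\dots,k\}$, write $X_S=(X_b:b\in S)$.

Let $E_b$ integrate out block $b$, and let $E_U=\prod_{b\in U}E_b$. Every
square integrable function of $W$ has the orthogonal Hoeffding decomposition
\[
f=\sum_S f_S,\qquad f_S=\prod_{b\in S}(I-E_b)\prod_{b\notin S}E_b\,f .
\]
We write $f_b$ for the main effect $f_{\{b\}}=E(f\mid X_b)-\PP f$. A family
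$\cS$ of sets is \emph{hierarchical} if it contains $\emptyset$ and all
subsets of its members. Such a family defines a closed subspace and its
orthogonal projection,
\[
\cH=\Big\{\sum_{S\in\cS}u_S(X_S):u_S\in L_2\Big\},\qquad
\Pi f=\sum_{S\in\cS}f_S .
\]
Let $\cS_0$ be the smallest hierarchical family containing every $S$ with
$m_S\neq0$, and let $\cH_0$ and $\Pi_0$ be its subspace and projection. Thus
$m\in\cH_0$. Neither the blocks nor $\cS_0$ are known to the analyst. We
replace strong positivity by the following assumption.

\begin{assumption}[Positivity on $\cH_0$]\label{a:pos}
For some $\epsilon>0$, $\PP(gf^2)\geq\epsilon\,\PP f^2$ for all $f\in\cH_0$.
\end{assumption}

Strong positivity implies \ref{a:pos}. If $m$ depends only on $X_S$, so does
$E(g\mid X_S)\geq\epsilon$.

\begin{definition}[Block weight]
A weight $\alpha$ \emph{balances} $\cH$ if $g\alpha\in L_2$ and
$\PP(g\alpha f)=\PP f$ for all $f\in\cH$. Given a working propensity score
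$g_1$ with values in $[0,1]$ and a working variance $s$ with values in
$[\tau,1]$, where $\tau>0$, the \emph{block weight} is $\alpha=h/s$, where
$h\in\cH$ solves $\Pi(g_1h/s)=1$.
\end{definition}

\begin{theorem}[Double robustness of block weights]\label{theo:dr}
Let $\cS\supseteq\cS_0$ be hierarchical, and suppose that
$\PP(g_1f^2)\geq\epsilon\,\PP f^2$ for all $f\in\cH$.
\begin{enumerate}[label=(\roman*)]
\item The block weight exists and is unique. Almost surely,
$|h|\leq|\alpha|\leq K$, where $K=\{2^d/(\tau\epsilon)\}^{d+1}$.
\item For every $m_1\in L_2$,
\[
\big|\PP\{A\alpha(Y-\Pi m_1)+\Pi m_1\}-\theta\big|
\leq K\,\|g_1-g\|\,\|\Pi(m_1-m)\| .
\]
\item If $g_1=g$, then $\alpha$ minimizes $\PP(gs\alpha^2)$ among the weights
that balance $\cH$. The minimum equals
$\sup_{f\in\cH}\{2\PP f-\PP(gf^2/s)\}$.
\end{enumerate}
\end{theorem}

All proofs are in the Supplementary Materials. Like the $e$-score, the block
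weight gives an unbiased estimating function when $g_1=g$ or $m_1=m$. Part
(ii) also bounds the bias by a product when both are wrong, which is what
asymptotic linearity needs. The product bound relies on the uniform bound in
(i), which holds although $1/g_1$ may be unbounded.

When $\sigma^2$ is bounded away from zero, define
\begin{equation}\label{eq:V}
V(\PP)=\sup_{f\in\cH_0}\big\{2\PP f-\PP(gf^2/\sigma^2)\big\}
+\sum_{b=1}^k\|m_b\|^2 .
\end{equation}
This is the variance that we will attain. Since
$\sum_b\|m_b\|^2\leq\var\{m(W)\}$, part (iii) gives
\begin{equation}\label{eq:dominate}
V(\PP)\leq\PP D_\alpha^2\quad\text{for every $\alpha$ that balances $\cH_0$.}
\end{equation}
The choice $\alpha=1/g$ shows that $V(\PP)\leq\seff$. Next let $W=(W_I,W_C)$,
where $W_I$ is independent of $W_C$ and $m$ depends only on $W_C$. Then
$\alpha=1/E(g\mid W_C)$ balances $\cH_0$, so $V(\PP)$ is at most the variance
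of an oracle that discards the instruments $W_I$. The example that motivates
the $e$-score in \citet{diaz2018} is the special case in which $g$ depends
only on $W_I$. There the oracle weight is $1/p=\alpha_e$. That example has no
confounding, and it requires the fitted outcome regression to ignore $W_I$.
Neither restriction is needed here.

\section{Proposed Estimator}

A block weight involves conditional expectations given several covariates.
Estimating them by smoothing would add a rate condition. Independence lets us
avoid this, because a conditional expectation given some blocks is a plain
average over the others.

Take $n=2N$ for simplicity, and split the sample into two folds. From one fold
obtain, by any method, estimates $\hat g$ and $\hat m$ with values in $[0,1]$
and a working variance $\hat s$ with values in $[\tau,1]$. Let $\PN$ be the
empirical distribution of the other fold. Fix a constant $M$ and thresholds
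$\lambda_n\to0$ with $n^{1/2}\lambda_n\to\infty$. Let
$\phi_t(w)=\exp(\mathrm{i}\,t^\top w)$, and let $\mu$ be the standard normal
law on $\mathbb{R}^d$.

\begin{enumerate}[label=Step~\arabic*.,align=left,leftmargin=*]
\item \emph{Find the blocks.} For $J\subseteq\{1,\dots,d\}$, let $t_J$ be $t$
with the coordinates outside $J$ set to zero. Accept $J$ if
\[
\int|\PN\phi_t-\PN\phi_{t_J}\,\PN\phi_{t_{J^c}}|^2\dd\mu(t)\leq\lambda_n^2 .
\]
Take as blocks the atoms of the algebra generated by the accepted sets. Let
$\QN$ be the product of the empirical distributions of these blocks. We call
its support the \emph{grid}, and write $\|\cdot\|_N$ for the $L_2(\QN)$ norm.

\item \emph{Find the interactions.} For two points $w,w'$, let $w^U$ take the
blocks in $U$ from $w'$ and the other blocks from $w$. For each nonempty set
$S$ of blocks, define
\begin{align*}
\Delta_Sf(w,w')&=\sum_{U\subseteq S}(-1)^{|U|}f(w^U),\\
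\psi_{S,t}(w)&=\int\Delta_S\phi_t(w,w')
\prod_{\emptyset\neq U\subseteq S}\hat g(w^U)\dd\QN(w'),\\
\hat\gamma_S^2&=\int\big|\PN[\psi_{S,t}\{\hat g\hat m+A(Y-\hat m)\}]\big|^2
\dd\mu(t).
\end{align*}
Let $\hat\cS$ be the smallest hierarchical family containing every $S$ with
$\hat\gamma_S>\lambda_n$. Let $\Pi_N$ be the corresponding projection in
$L_2(\QN)$, and put $\tilde m=\Pi_N\hat m$.

\item \emph{Compute the weights.} Let $\hat\alpha$ minimize
\begin{equation}\label{eq:program}
\QN(\hat g\hat s\alpha^2)+3M\,\|\Pi_N(\hat g\alpha-1)\|_N
\end{equation}
over functions $\alpha$ on the grid with $|\alpha|\leq M$. This convex program
has a unique solution once we set $\hat\alpha=0$ where $\hat g=0$.

\item \emph{Compute the estimate and its variance.} Evaluate
\[
\QN\tilde m+\PN\{A\hat\alpha(Y-\tilde m)\}
\quad\text{and}\quad
\PN\{A\hat\alpha^2(Y-\tilde m)^2\}+\sum_b\|\tilde m_{b,N}\|_N^2,
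\]
where the subscript $N$ marks Hoeffding components under $\QN$. Exchange the
folds and repeat. Let $\hat\theta$ and $\hat v$ be the respective averages of
the two results.
\end{enumerate}

\subsection{Achieving asymptotic linearity}

The weights are computed from the same covariates at which they are evaluated,
and they belong to no small class of functions. We control them by
conditioning on the grid. Let $\cG$ be the $\sigma$-field generated by the
training fold and by the empirical distributions of the true blocks in the
other fold. Given $\cG$, the observed covariates are a uniformly random
matching of the blocks. This gives the following substitute for a Donsker
condition.

\begin{lemma}[Averages given the grid]\label{lem:perm}
Let $\QN$ be built from the true blocks, and let $N\geq2$. Let $F(w,a,y)$ be a
$\cG$-measurable random function that is bounded for $w$ on the grid. Let an
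overline denote integration over $(a,y)$ with respect to the law of $(A,Y)$
given $W=w$. Then
\[
E(\PN F\mid\cG)=\QN\overline F,\qquad
\var(\PN F\mid\cG)\leq\frac{\QN\overline{F^2}}{N-1}.
\]
\end{lemma}

Step 2 has to find the interactions without knowing how accurate $\hat m$ is.
This is possible because its test statistic is itself doubly robust.

\begin{lemma}[Selection]\label{lem:select}
Suppose that $\|\hat g-g_1\|=o_P(1)$ for a function $g_1$ that is almost
surely positive, and that $\|\hat m-m\|\,\|\hat g-g\|=o_P(1)$. With
probability tending to one, Step~1 returns $B_1,\dots,B_k$ and
$\hat\cS\supseteq\cS_0$. If moreover
$\|\hat m-m\|\,\|\hat g-g\|=o_P(\lambda_n)$, then $\hat\cS=\cS_0$ with
probability tending to one.
\end{lemma}

We require only that the working variance has a limit.

\begin{condition}[Working variance]\label{c:var}
$\|\hat s-s\|=o_P(1)$ for some fixed function $s$.
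\end{condition}

The choice $\hat s\equiv1$ satisfies \ref{c:var}. One can also obtain
$s=\max(\sigma^2,\tau)$ without further assumptions. Indeed, histogram
regressions of $Y$ and $Y^2$ among the treated are universally consistent
\citep[Theorem~4.2]{gyorfi2002}. They are bounded, so by \ref{a:weak} they are
also consistent in $L_2(\PP)$.

\begin{theorem}[Asymptotic linearity]\label{theo:main}
Assume \ref{a:pos}, \ref{c:prod} and \ref{c:var}, and let $M\geq K$. Let
$\alpha$ be the block weight for $\cH_0$, $g$ and $s$. Then
\[
\hat\theta-\theta=\Pn\IF+o_P(n^{-1/2}),\qquad
\IF(O)=A\alpha(W)\{Y-m(W)\}+\sum_{b=1}^k m_b(X_b),
\]
and $\hat v\to\PP\,\IF^2<\infty$ in probability. If $s=\sigma^2$, then
$\PP\,\IF^2=V(\PP)\leq\seff$.
\end{theorem}

Whenever the limiting variance is positive, the Wald interval with standard
error $(\hat v/n)^{1/2}$ therefore has its nominal asymptotic coverage. If $g$
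is known, \ref{c:prod} holds with a histogram estimate of $m$, and the theorem
needs no regularity of $m$ at all. The estimator also remains consistent when
one nuisance estimate fails.

\begin{proposition}[Double robustness]\label{prop:dr}
Assume \ref{a:pos} and \ref{c:var}, let $M\geq K$, and suppose that
$\|\hat g-g_1\|=o_P(1)$ with $g_1>0$ almost surely. Then $\hat\theta\to\theta$
in probability in each of the following cases: (a) $\|\hat m-m\|=o_P(1)$;
(b) $g_1=g\geq\epsilon$ almost surely; (c) $\|\hat g-g\|=o_P(\lambda_n)$.
\end{proposition}

\begin{remark}
Choosing $M\geq K$ uses a lower bound on $\epsilon$, as does the usual
truncation of $\hat g$. The constant $K$ is crude. No such knowledge is needed
if the rates have some slack. If both errors are $O_P(n^{-c})$ and their
product is $O_P(n^{-1/2-c})$ for some $c>0$, then displays
(\ref{eq:basic})--(\ref{eq:varR}) below show that Theorem~\ref{theo:main}
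holds with $M=\log n$.
\end{remark}

\begin{remark}
Only the part of the outcome error that lies in $\cH_0$ enters the remainder
(\ref{eq:drift}). The last requirement of \ref{c:prod} can therefore be
weakened to $\|\Pi_0(\hat m-m)\|\,\|\hat g-g\|=o_P(n^{-1/2})$ together with
$\|\hat m-m\|\,\|\hat g-g\|=o_P(\lambda_n)$.
\end{remark}

\subsection{Optimality of the variance}

Our estimator treats each block as a unit. If $m$ depends on one coordinate of
a block, the weights balance every function of that block. We now show that
this cannot be avoided. Hodges' device can lower the variance at any given
distribution, so a pointwise lower bound has to allow an exceptional set. Ours
is meagre, that is, a countable union of nowhere dense sets.

Fix a partition $\bar B_1,\dots,\bar B_{\bar k}$ of $\{1,\dots,d\}$ and a
hierarchical family $\cC$ of sets of \emph{coordinates}. Let $\cF$ be the set
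of sums $\sum_{C\in\cC}u_C(w_C)$ of bounded measurable functions on $[0,1]^d$.
Fix also a measurable $g:[0,1]^d\to(0,1]$, a nondegenerate probability measure
$\nu$ on $[0,1]$, and the law of $Y$ given $(A=0,W)$. Let $\cP$ consist of the
distributions with these features in which
\begin{enumerate}[label=(\roman*)]
\item the vectors $W_{\bar B_b}$ are independent, with Lebesgue densities
$p_b$ on their unit cubes;
\item given $(A=1,W=w)$, the outcome has a $\nu$-density $p(y\mid w)$, and
$m\in\cF$;
\item all these densities are bounded and bounded away from zero.
\end{enumerate}
Measure distance in $\cP$ by the largest essential supremum distance between
corresponding densities. Then $\cP$ is a Baire space, so the complement of a
meagre set is dense.

Replace each $C\in\cC$ by the set $\{b:\bar B_b\cap C\neq\emptyset\}$ of parts
that it meets. This gives a hierarchical family $\bar\cS$ with subspace
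$\bar\cH$. Define $\bar V(\PP)\in[0,\infty]$ by (\ref{eq:V}), using $\bar\cH$
and the partition $(\bar B_b)$. An \emph{estimator} is any statistic $T_n(f)$
indexed by a supplied outcome regression $f$. It may use $g$, $\cC$, the
partition, and everything else that was fixed above.

\begin{theorem}[Lower bound]\label{theo:lower}
Let $n^{1/2}\delta_n\to\infty$, let $\ell(x)=\min(x^2,1)$, and let $Z$ be
standard normal. For every estimator $T_n$ and all $\PP\in\cP$ outside a
meagre set, there are nonrandom $f_n\in\cF$ with values in $[0,1]$ such that
$\|f_n-m\|_\infty<\delta_n$ and
\[
\limsup_{n\to\infty}E_\PP\,\ell\big[n^{1/2}\{T_n(f_n)-\theta\}\big]
\geq E\,\ell\{\bar V(\PP)^{1/2}Z\}.
\]
Moreover, $\bar V(\PP)\geq V(\PP)$ for every $\PP\in\cP$.
\end{theorem}

In particular, if $n^{1/2}\{T_n(f_n)-\theta\}$ converges to $N(0,v)$, then
$v\geq\bar V(\PP)\geq V(\PP)$. When $\delta_n\to0$, the estimates $\hat g=g$
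and $\hat m=f_n$ satisfy \ref{c:prod}. Hence no estimator can guarantee, under
\ref{c:prod}, a smaller variance than that of Theorem~\ref{theo:main}
throughout any nonempty open subset of $\cP$. This remains true if it is told
the structure and the propensity score, and is given an outcome regression
with uniform error below $n^{-1/2}\log n$.

\section{Illustrative Examples}

In the following examples $Y$ is binary, so that $\sigma^2=m(1-m)\leq1/4$. In
the first two, $W$ is uniform on $[0,1]^2$ and $\sigma^2\geq3/16$.

\paragraph{A confounder and an instrument.}
Let $m=(1+2w_1)/4$ and $g=w_2(1+w_1)/2$. Then $\PP(1/g)=\infty$, so
$\seff=\infty$. We have $g_m=(1+w_1)/4$ and $p=3/8$, so
$1-g_m/p=(1-2w_1)/3$, and the $e$-score variance $\PP D_{\alpha_e}^2$ is
infinite as well. Here $\cH_0$ consists of the functions of $W_1$, and
\ref{a:pos} holds with $\epsilon=1/4$. The optimal block weight is
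$4/(1+w_1)$, and $V(\PP)\leq\log2+1/48<0.72$.

\paragraph{No instruments.}
Let $m=(1+w_1+w_2)/4$ and $g=(w_1+w_2)^2/4$. Now $g$ is a function of $m$, so
$\alpha_e=1/g_m=1/g$. All three weights have infinite variance. For the same
reason, adjusting for a representation of $W$ that determines $m$ gives no
gain. The space $\cH_0$ consists of the additive functions $f=c+f_1+f_2$, with
$f_1$ and $f_2$ centered. Since $g\geq(w_1^2+w_2^2)/4$, conditioning on each
coordinate in turn gives
\[
\PP(gf^2)\geq(\|f_1\|^2+\|f_2\|^2)/12 .
\]
Also $c^2/4\leq c^2\PP g\leq2\PP(gf^2)+2\|f_1+f_2\|^2\leq26\,\PP(gf^2)$. Thus
\ref{a:pos} holds with $\epsilon=1/116$. The weight that equals $2/g$ when
exactly one coordinate exceeds $1/2$, and zero otherwise, balances $\cH_0$. By
(\ref{eq:dominate}),
\[
V(\PP)\leq8\log(4/3)+1/96<2.32 .
\]
If $g$ is replaced by $\max(g,\epsilon')$, this bound still holds, while the
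three competing variances diverge as $\epsilon'\to0$. The gain is therefore
unbounded even under strong positivity.

\paragraph{Two kinds of instrument.}
In Theorem~\ref{theo:lower}, take $d=3$, the partition $\{1,2\},\{3\}$, and
$\cC=\{\emptyset,\{1\}\}$. Both $W_2$ and $W_3$ are instruments, but $W_2$ may
depend on the confounder $W_1$. Then
\[
\bar V(\PP)=E\Big\{\frac{\sigma^2(W)}{E(g\mid W_1,W_2)}\Big\}+\var\{m(W)\}.
\]
The nonparametric bound has $g$ in the denominator, and the bound for an
analysis that discards both instruments has $E(g\mid W_1)$. The attainable
variance lies between the two, in general strictly.

\section{Discussion}

Under the product rate condition, a collaborative estimator can discard every
block of covariates, and every interaction between blocks, that the outcome
regression does not use. For continuous covariates it can in general discard
nothing more. If $W$ is a single block and $m$ is not constant, \ref{a:pos} is
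strong positivity and our estimator attains $\seff$. Further gains require
further information, such as the rates assumed by \citet{vdl2023}.

\citet{diaz2018} conjectured that the irregularity of the $e$-score estimator
resembles that of dropping instruments. For our estimator the analogous
statement is exact. With probability tending to one, it equals the estimator
that is told the blocks and $\cS_0$. As with any consistent selection rule,
the resulting inference is pointwise in $\PP$ \citep{leeb2005}. Coverage can
be poor when a dependence or an interaction is present but too weak to be
detected.

Our results are asymptotic, and we have not studied the estimator numerically.
The grid has up to $N^k$ points, so many blocks would call for a cheaper
approximation. The weights can be negative, and $\hat\theta$ is not a
substitution estimator. Condition~\ref{c:prod} uses the $L_2(\PP)$ norm, which
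is more demanding for $\hat m$ where $g$ is small. Finally, the lower bound
does not cover discrete covariates, for which conditional independence may
allow further gains.

\appendix
\section{Supplementary Materials}

\subsection{Proposition~\ref{prop:lecam}}

\begin{proof}
The model is differentiable in quadratic mean, with information
$I(\beta)=\PP\{1/(g\sigma_\beta^2)\}$, where
$\sigma^2_\beta=m_\beta(1-m_\beta)$. Also $\theta'(\beta)=\PP(1/g)=8/3$. If
$n^{1/2}\{T_n-\theta(\beta)\}$ converges to $N\{0,v(\beta)\}$ for every
$\beta$, then $v(\beta)\geq\theta'(\beta)^2/I(\beta)$ for Lebesgue almost
every $\beta$ \citep[Theorem~8.9]{vdv1998}. The right side is continuous in
$\beta$. Since $\sigma_0^2\geq0.2475$, its value at $\beta=0$ is at least
$(8/3)(0.2475)=0.66$.

Given either value of $W_2$, the variable $m_\beta(W)$ is uniform on an
interval of length $1/10$. On the intersection of the two intervals,
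$g_m=1/2=p$, so that $\alpha_e=1/g_m=2$. The probability of this intersection
tends to one as $\beta\to0$, and both weights are uniformly bounded. For either
weight, $\PP D_\alpha^2$ therefore tends to
$4\PP(g\sigma_0^2)+1/1200<0.51$. The inequality above would thus fail on an
interval around zero.
\end{proof}

\subsection{Theorem~\ref{theo:dr}}

\begin{proof}
(i) Let $v=\tau g_1/s$ and $\kappa=\tau\epsilon\leq1$. Then $0\leq v\leq1$,
and $\PP(vf^2)\geq\kappa\PP f^2$ on $\cH$. By the Riesz representation theorem
there is a unique $u\in\cH$ with $\Pi(vu)=1$, and $\|u\|\leq1/\kappa$. We have
$h=\tau u$ and $|h|\leq|\alpha|\leq|u|$, so it remains to bound $u$.

Write $\|f\|_T=E(f^2\mid X_T)^{1/2}$. Let $K_0=1/\kappa$ and
$K_j=2^{j+1}K_{j-1}/\kappa$. We show by induction on $j$ that
$\|u\|_T\leq K_j$ almost surely whenever $|T|\leq j$. The case $j=0$ is done.
For $|T|=j\geq1$, put
\[
u'=\prod_{b\in T}(I-E_b)u=\sum_{S\in\cS,\,S\supseteq T}u_S,\qquad u''=u-u'.
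\]
The function $u''$ is a signed sum of the $2^j-1$ functions $E_Uu$ with
$\emptyset\neq U\subseteq T$. Jensen's inequality and independence give
$\|E_Uu\|_T\leq\|u\|_{T\setminus U}$. Hence $\|u''\|_T\leq(2^j-1)K_{j-1}$.

For every bounded function $\varphi(X_T)$ we have $\varphi u'\in\cH$, because
$\varphi u_S$ is a function of $X_S$ when $S\supseteq T$. Therefore
\[
\PP\{(vu-1)\varphi u'\}=0,\qquad
\PP(v\varphi^2u'^2)\geq\kappa\,\PP(\varphi^2u'^2).
\]
Since $\varphi$ is arbitrary, both relations hold conditionally on $X_T$. Thus
\[
\kappa\|u'\|_T^2\leq E(vu'^2\mid X_T)=E\{(1-vu'')u'\mid X_T\}
\leq(1+\|u''\|_T)\|u'\|_T .
\]
It follows that $\|u\|_T\leq(1+2\|u''\|_T)/\kappa\leq K_j$. Taking
$T=\{1,\dots,k\}$ gives $|u|\leq2^{k(k+3)/2}\kappa^{-(k+1)}\leq K$.

(ii) The function $r=m-\Pi m_1=\Pi(m-m_1)$ lies in $\cH$, so
$\PP r=\PP(g_1\alpha r)$. The bias is
$\PP(g\alpha r)-\PP r=\PP\{(g-g_1)\alpha r\}$, and the Cauchy--Schwarz
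inequality finishes the argument.

(iii) The block weight balances $\cH$. If $\alpha'$ balances $\cH$ and
$f\in\cH$, then $gs(\alpha'-f/s)^2\geq0$ gives
\[
\PP(gs\alpha'^2)\geq2\PP(g\alpha'f)-\PP(gf^2/s)=2\PP f-\PP(gf^2/s).
\]
Equality holds for $\alpha'=\alpha$ and $f=h$.
\end{proof}

\subsection{Lemma~\ref{lem:perm}}

\begin{proof}
List the $N$ values of each block, with multiplicity, in lexicographic order.
Given $\cG$, the sample of each block is distributed as a uniformly random
permutation of its list, independently across blocks. Each $W_i$ then has law
$\QN$. Given also the covariates, the pairs $(A_i,Y_i)$ are independent with
their usual conditional laws. This proves the formula for the mean, and shows
that
\[
\var(\PN F\mid\cG)=N^{-1}\QN(\overline{F^2}-\overline F^{\,2})
+\var(\PN\overline F\mid\cG).
\]
Regard $f=\overline F$ as a function on the index set $\{1,\dots,N\}^k$. In
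each block, the index of the second observation is uniform over the $N-1$
indices that differ from that of the first. The associated averaging operator
fixes constants and multiplies centered functions by $-1/(N-1)$. Taking the
tensor product over blocks, the covariance of $f$ at two different
observations is $\sum_{S\neq\emptyset}\{-1/(N-1)\}^{|S|}\|f_{S,N}\|_N^2$.
Hence
\[
\var(\PN f\mid\cG)=\frac1N\sum_{S\neq\emptyset}
\Big\{1+\frac{(-1)^{|S|}}{(N-1)^{|S|-1}}\Big\}\|f_{S,N}\|_N^2
\leq\frac{\QN f^2}{N-1}.
\]
Adding the two terms completes the proof.
\end{proof}

\subsection{Lemma~\ref{lem:select}}

From here to the end of the proof of Proposition~\ref{prop:dr}, $\QN$ is built
from the true blocks, and $C$ denotes constants that depend only on $d$. Write
$\delta_g=\|\hat g-g\|$ and $\delta_m=\|\hat m-m\|$. The measure $\QN$ is the
average over index vectors $(i_1,\dots,i_k)$ of the point masses at
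$(X_{1,i_1},\dots,X_{k,i_k})$. Each of these points has the law of $W$.
Almost sure identities therefore hold almost surely on the whole grid. In
particular, if $f\in\cH$ and $\Pi_N$ is built from the same family $\cS$, then
$\Pi_Nf=f$.

\begin{lemma}[Grid approximations]\label{lem:grid}
Let $f(w)$ and $H(w,w')$ be bounded and nonrandom.
\begin{enumerate}[label=(\alph*)]
\item $E\|f\|_N^2=\|f\|^2$.
\item $E\|f_{S,N}-f_S\|_N^2\leq C\|f\|_\infty^2/N$ for every $S$.
\item $\QN f-\PP f=\PN\sum_bf_b+O_P(1/N)$.
\item $E|(\QN\otimes\QN)H-(\PP\otimes\PP)H|^2\leq C\sup|H|^2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the law of a grid point. For (b), $f_S$ is a signed sum
of functions $E_Uf$, and $f_{S,N}$ is the same sum of their empirical
versions. Fix a grid point and condition on its blocks outside $U$. The
difference between the two versions is then an average of $N^{|U|}$ centered
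terms. Two terms are independent unless they share an index in some block,
which happens for a fraction at most $k/N$ of the pairs. For (c), write
$\QN f=\sum_S\QN f_S$. We have $\QN f_b=\PN f_b$. For $|S|\geq2$, the terms of
$\QN f_S$ with different index vectors $(i_b:b\in S)$ are orthogonal, so
$E(\QN f_S)^2=\|f_S\|^2/N^{|S|}$. For (d), all but a fraction $k/N$ of the
pairs of grid points share no index, and such a pair consists of two
independent copies of $W$. This bounds the bias by $2k\sup|H|/N$. Two such
terms of the average are independent except in a fraction at most $4k/N$ of
cases, which bounds the variance.
\end{proof}

We apply this lemma conditionally on the training fold, together with Markov's
inequality. For example, $\|\hat g-g\|_N=O_P(\delta_g)$.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
The square root of the statistic in Step~1 differs from its population version
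by $O_P(N^{-1/2})$. The population version vanishes exactly when $W_J$ is
independent of $W_{J^c}$, that is, when $J$ is a union of blocks. So Step~1 is
correct with probability tending to one, and we may analyze Step~2 with the
true blocks.

Fix $S\neq\emptyset$, and put $\hat G(w,w')=\prod_{U\subseteq S}\hat g(w^U)$.
Exchanging the blocks in $U\subseteq S$ between $w$ and $w'$ preserves
$\QN\otimes\QN$ and $\hat G$. It multiplies $\Delta_S\phi_t$ by $(-1)^{|U|}$
and turns $m(w)$ into $m(w^U)$. Averaging over $U$ gives
\begin{equation}\label{eq:symm}
c_N(t):=\QN(\psi_{S,t}\,\hat gm)
=2^{-|S|}(\QN\otimes\QN)(\hat G\,\Delta_S\phi_t\,\Delta_Sm).
\end{equation}
The conditional mean of $\hat g\hat m+A(Y-\hat m)$ given $W$ and the training
fold is $\hat gm+(g-\hat g)(m-\hat m)$. The function $\psi_{S,t}$ is
$\cG$-measurable and bounded by $2^d$. Apply Lemma~\ref{lem:perm} to real and
imaginary parts and integrate over $t$. This yields
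\begin{equation}\label{eq:gamma}
\hat\gamma_S=\|c_N\|_{L_2(\mu)}+O_P(\delta_m\delta_g+N^{-1/2}).
\end{equation}

Suppose that $S\notin\cS_0$. Every nonzero component $m_T$ then omits some
block of $S$, so $\Delta_Sm=0$ on the grid and $c_N=0$. If
$\delta_m\delta_g=o_P(\lambda_n)$, then (\ref{eq:gamma}) gives
$\hat\gamma_S=o_P(\lambda_n)$.

Suppose that $S\in\cS_0$, and let $W'$ be an independent copy of $W$. Then
\[
E\{\Delta_Sm(W,W')\mid W\}=\sum_{T\supseteq S}m_T\neq0 .
\]
Define $G$ as $\hat G$, with $g_1$ in place of $\hat g$, so that $G>0$ almost
surely. Let $u(w)=E\{G(w,W')\Delta_Sm(w,W')\}$. The symmetry argument behind
(\ref{eq:symm}) shows that, for every bounded $f$,
\[
\PP(uf)=2^{-|S|}E(G\,\Delta_Sf\,\Delta_Sm).
\]
The choice $f=m$ shows that $u\neq0$. By uniqueness of Fourier transforms, the
continuous function $c(t)=\PP(u\phi_t)$ is not identically zero. We have
$E|\hat G-G|\leq C\|\hat g-g_1\|$, where the expectation is over $(W,W')$.
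Together with (\ref{eq:symm}) and Lemma~\ref{lem:grid}(d), this gives
$\|c_N-c\|_{L_2(\mu)}=o_P(1)$. By (\ref{eq:gamma}),
$\hat\gamma_S\to\|c\|_{L_2(\mu)}>0$ in probability. There are finitely many
sets $S$, so the lemma follows.
\end{proof}

\subsection{Theorem~\ref{theo:main}}

\begin{proof}
By Lemma~\ref{lem:select}, it suffices to study the estimator that uses the
true blocks and $\cS_0$. For this estimator $\tilde m$ and $\hat\alpha$ are
$\cG$-measurable. We work with one fold and denote its estimate by
$\hat\theta_1$.

\emph{The weights are nearly balanced.} Let $\alpha^\circ=h^\circ/\hat s$ be
the population block weight for $\cH_0$, $g$ and $\hat s$. It depends only on
the training fold, and $|h^\circ|\leq|\alpha^\circ|\leq K\leq M$ by
Theorem~\ref{theo:dr}. For a function $\omega$ on the grid, let
$\mathcal I(\omega)=\|\Pi_N(\hat g\omega-1)\|_N$. Since
$\Pi_0(g\alpha^\circ-1)=0$, Lemma~\ref{lem:grid} gives
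\[
\mathcal I(\alpha^\circ)\leq K\|\hat g-g\|_N+\|\Pi_N(g\alpha^\circ-1)\|_N
=O_P(\delta_g+N^{-1/2}).
\]
Expanding the square,
\[
\QN(\hat g\hat s\hat\alpha^2)-\QN\{\hat g\hat s(\alpha^\circ)^2\}
=\QN\{\hat g\hat s(\hat\alpha-\alpha^\circ)^2\}
+2\QN\{h^\circ\hat g(\hat\alpha-\alpha^\circ)\}.
\]
The left side is at most
$3M\{\mathcal I(\alpha^\circ)-\mathcal I(\hat\alpha)\}$, because
$\alpha^\circ$ is feasible in (\ref{eq:program}). The last term is at least
$-2M\{\mathcal I(\hat\alpha)+\mathcal I(\alpha^\circ)\}$, because
$\Pi_Nh^\circ=h^\circ$ and $\|h^\circ\|_N\leq M$. Therefore
\begin{equation}\label{eq:basic}
\QN\{\hat g\hat s(\hat\alpha-\alpha^\circ)^2\}+M\,\mathcal I(\hat\alpha)
\leq5M\,\mathcal I(\alpha^\circ).
\end{equation}

\emph{The weights are consistent.} From (\ref{eq:basic}),
\begin{equation}\label{eq:cons}
\QN\{g(\hat\alpha-\alpha^\circ)^2\}
\leq5M\,\mathcal I(\alpha^\circ)/\tau+4M^2\|\hat g-g\|_N=o_P(1).
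\end{equation}
Both $\alpha^\circ$ and $\alpha$ balance $\cH_0$, and
$\hat s\alpha^\circ-s\alpha\in\cH_0$. Hence
$\PP\{g(\alpha^\circ-\alpha)(\hat s\alpha^\circ-s\alpha)\}=0$, which implies
\[
\tau\,\PP\{g(\alpha^\circ-\alpha)^2\}\leq2K^2\|\hat s-s\|=o_P(1).
\]
With Lemma~\ref{lem:grid}(a) and (\ref{eq:cons}), we obtain
$\QN\{g(\hat\alpha-\alpha)^2\}=o_P(1)$.

\emph{The remainder is negligible.} Let $r=m-\tilde m=\Pi_N(m-\hat m)$. By
Lemma~\ref{lem:grid},
$\|r\|_N=O_P\{\|\Pi_0(\hat m-m)\|+N^{-1/2}\}=o_P(1)$. Define
\[
F=A(\hat\alpha-\alpha)(Y-m)+A\hat\alpha r,\qquad R=\PN F-\QN r .
\]
Then $A\hat\alpha(Y-\tilde m)=A\alpha(Y-m)+F$, and
\begin{equation}\label{eq:decomp}
\hat\theta_1=\QN m+\PN\{A\alpha(Y-m)\}+R .
\end{equation}
By Lemma~\ref{lem:perm} and the identity $\Pi_Nr=r$,
\[
E(R\mid\cG)=\QN\{(g\hat\alpha-1)r\}
=\QN\{(g-\hat g)\hat\alpha r\}+\QN\{r\,\Pi_N(\hat g\hat\alpha-1)\}.
\]
Using (\ref{eq:basic}),
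\begin{equation}\label{eq:drift}
|\QN\{(g\hat\alpha-1)r\}|
\leq\{M\|\hat g-g\|_N+5\,\mathcal I(\alpha^\circ)\}\,\|r\|_N .
\end{equation}
The right side is
$O_P[(\delta_g+N^{-1/2})\{\|\Pi_0(\hat m-m)\|+N^{-1/2}\}]$, which is
$o_P(N^{-1/2})$ by \ref{c:prod}. Lemma~\ref{lem:perm} also gives
\begin{equation}\label{eq:varR}
\var(R\mid\cG)\leq
\frac{2\QN\{g(\hat\alpha-\alpha)^2\}+2M^2\|r\|_N^2}{N-1}=o_P(N^{-1}).
\end{equation}
By the conditional Chebyshev inequality, $R=o_P(N^{-1/2})$. Apply
Lemma~\ref{lem:grid}(c) to $\QN m$ in (\ref{eq:decomp}) and average over the
two folds. This proves the expansion.

\emph{The variance.} We have $E(\PN F^2\mid\cG)=\QN\overline{F^2}=o_P(1)$.
Hence $\PN\{A\hat\alpha^2(Y-\tilde m)^2\}\to\PP(g\sigma^2\alpha^2)$ in
probability. Next,
\[
\|\tilde m_{b,N}-m_b\|_N\leq\|r\|_N+\|m_{b,N}-m_b\|_N=o_P(1),
\]
and $\|m_b\|_N\to\|m_b\|$ in probability. The $k+1$ terms of $\IF$ are
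centered and orthogonal, so
$\hat v\to\PP(g\sigma^2\alpha^2)+\sum_b\|m_b\|^2=\PP\,\IF^2$. If $s=\sigma^2$,
this equals $V(\PP)$ by Theorem~\ref{theo:dr}(iii), and (\ref{eq:dominate})
gives $V(\PP)\leq\seff$.
\end{proof}

\subsection{Proposition~\ref{prop:dr}}

\begin{proof}
In all three cases $\delta_m\delta_g=o_P(1)$. By Lemma~\ref{lem:select}, it
suffices to prove consistency for the estimator that uses the true blocks and
a fixed hierarchical $\cS\supseteq\cS_0$. In case (c) we may take $\cS=\cS_0$.
Again $r=m-\tilde m=\Pi_N(m-\hat m)$, so $\|r\|_N\leq\|\hat m-m\|_N\leq1$.
Since $\|\tilde m\|_N\leq1$, Lemma~\ref{lem:perm} gives
\[
\hat\theta_1=\QN m+\QN\{(g\hat\alpha-1)r\}+O_P(N^{-1/2}).
\]
The first term tends to $\theta$. In case (a), the second is at most
$(M+1)\|r\|_N=o_P(1)$ in absolute value. In cases (b) and (c), we have
$\PP(gf^2)\geq\epsilon\,\PP f^2$ on the subspace of $\cS$. The derivations of
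(\ref{eq:basic}) and (\ref{eq:drift}) then apply with $\cS$ in place of
$\cS_0$, and the second term is $O_P(\delta_g+N^{-1/2})=o_P(1)$.
\end{proof}

\subsection{Theorem~\ref{theo:lower}}

\begin{proof}
\emph{Preliminaries.} The set $\cF$ is the range of a bounded projection on
$L_\infty$, namely the Hoeffding projection for $\cC$ under Lebesgue measure.
It is therefore closed. Hence $\cP$ is an open subset of a closed affine
subspace of a Banach space, and so it is a Baire space. At each $\PP\in\cP$,
$\sigma^2$ is bounded away from zero, because $p(y\mid w)$ is and $\nu$ is
nondegenerate.

The blocks of $\PP\in\cP$ refine $(\bar B_b)$. Since $m\in\bar\cH$, each
nonzero Hoeffding component of $m$ involves only coordinates in
$\bigcup_{b\in S}\bar B_b$ for some $S\in\bar\cS$. Thus
$\cH_0\subseteq\bar\cH$. The second term of (\ref{eq:V}) is the squared norm
of the projection of $m-\theta$ onto the functions that are additive over the
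partition, and it can only grow when the partition is made coarser. This
proves $\bar V\geq V$.

\emph{Reduction to a local statement.} Let
$\mathcal L(v)=E\,\ell(v^{1/2}Z)$, which is continuous and strictly increasing
on $[0,\infty]$. Let
\[
\mathcal R_n(\PP)=\sup_f E_\PP\,\ell\big[n^{1/2}\{T_n(f)-\theta(\PP)\}\big],
\]
where the supremum is over $f\in\cF$ with values in $[0,1]$ and
$\|f-m\|_\infty<\delta_n$. For fixed $f$, the expectation is continuous in
$\PP$ and the constraint is an open condition on $\PP$. So $\mathcal R_n$ is
lower semicontinuous, and the sets
\[
\mathcal K_{j,\rho}=\{\PP:\mathcal R_n(\PP)\leq\rho\text{ for all }n\geq j\}
\]
are closed. We will prove the following claim:
\begin{equation}\label{eq:claim}
\text{if $P_0$ is an interior point of $\mathcal K_{j,\rho}$, then }
\rho\geq\mathcal L\{\bar V(P_0)\}.
\end{equation}
Given the claim, every $\PP$ with
$\limsup_n\mathcal R_n(\PP)<\mathcal L\{\bar V(\PP)\}$ lies on the boundary of
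some $\mathcal K_{j,\rho}$ with $\rho$ rational. The boundary of a closed set
is nowhere dense, so these $\PP$ form a meagre set. For any other $\PP$,
choose $f_n$ to attain the supremum within $1/n$.

\emph{Perturbations inside the model.} Let $P_0$ be as in (\ref{eq:claim}).
Denote its features by a subscript $0$, and let $m_{0,b}$ be the main effects
of $m_0$ for the partition $(\bar B_b)$. Consider a nonzero function
\[
h(w)=\sum_{r=1}^Rc_r\prod_{b\in S_r}v_{r,b}(w_{\bar B_b}),\qquad
S_r\in\bar\cS,\quad|v_{r,b}|\leq1 .
\]
Such functions are dense in $\bar\cH$. In general $h\notin\cF$. We imitate a
shift of $m_0$ in the direction $h$ by perturbing the outcome regression and
the covariate law with the same random signs.

Since $\cC$ is hierarchical, there is a set $C_r\in\cC$ that consists of
exactly one coordinate $j(r,b)\in\bar B_b$ for each $b\in S_r$. Divide $[0,1]$
into $L$ equal intervals. Let $\xi_{r,b}(w)$ be a function of $w_{j(r,b)}$
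that equals a fair random sign on each interval. All signs are independent,
across intervals and across pairs $(r,b)$. For $\eta>0$ and real $u$, put
\begin{align*}
\Gamma_b^\xi&=(1+um_{0,b})\Big(1+\eta\sum_{r:\,b\in S_r}\xi_{r,b}v_{r,b}\Big),
\qquad\Gamma^\xi=\prod_b\Gamma_b^\xi,\\
\zeta^\xi&=\sum_{r=1}^Rc_r\,\eta^{-|S_r|}\prod_{b\in S_r}\xi_{r,b},\\
\Lambda^\xi(w,a,y)&=\Gamma^\xi(w)
\Big\{1+ua\,\zeta^\xi(w)\frac{y-m_0(w)}{\sigma_0^2(w)}\Big\}.
\end{align*}
Let $P^\xi_u$ have density $\Lambda^\xi/P_0\Gamma^\xi$ with respect to $P_0$.
Under $P_u^\xi$ the vectors $W_{\bar B_b}$ remain independent and the
propensity score is $g$. The outcome regression is $m_0+u\zeta^\xi$. It lies
in $\cF$, because the $r$th term of $\zeta^\xi$ depends only on $w_{C_r}$.

Fix $\eta$ small enough, and then $u_0>0$ small enough, that
$P_u^\xi\in\mathcal K_{j,\rho}$ for all $|u|\leq u_0$, all $L$, and all signs.
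Fix $t$ and let $u=tn^{-1/2}$. The functions $\zeta^\xi$ are bounded uniformly
in $L$ and the signs. So for large $n$ we have
$\|u\zeta^\xi\|_\infty<\delta_n$, and $f=m_0$ is allowed in the supremum
defining $\mathcal R_n(P_u^\xi)$. For all large $n$, all $L$, and all signs,
\begin{equation}\label{eq:risk}
E_{P_u^\xi}\,\ell\big[n^{1/2}\{T_n(m_0)-\theta(P_u^\xi)\}\big]\leq\rho .
\end{equation}

\emph{Averaging over the signs.} At a fixed $w$, the values $\xi_{r,b}(w)$ are
independent signs. With $\bar\Gamma=\prod_b(1+um_{0,b})$, it follows that
$E_\xi\Gamma^\xi=\bar\Gamma$ and $E_\xi(\Gamma^\xi\zeta^\xi)=\bar\Gamma h$.
Thus
\[
E_\xi\Lambda^\xi=\bar\Lambda:=\bar\Gamma\,
\{1+ua\,h\,(y-m_0)/\sigma_0^2\}.
\]
Let $\bar P_u$ be the distribution with density $\bar\Lambda$ with respect to
$P_0$. Its target value is $\theta(\bar P_u)=P_0\{\bar\Gamma(m_0+uh)\}$.

Keep $n$ and $t$ fixed, and let $L\to\infty$. Points that fall in different
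intervals in every coordinate involve independent signs. The covariates have a
density, so almost every finite sample has this property for all large $L$.
Apply this first to two independent points. By bounded convergence, the
variances over the signs of $P_0\Gamma^\xi$ and of
$P_0\{\Gamma^\xi(m_0+u\zeta^\xi)\}$ tend to zero. Hence $P_0\Gamma^\xi\to1$
and $\theta(P_u^\xi)\to\theta(\bar P_u)$ in probability. Apply it next to $n$
points. For $P_0^n$-almost every sample,
\[
E_\xi\prod_{i=1}^n\Lambda^\xi(O_i)=\prod_{i=1}^n\bar\Lambda(O_i)
\quad\text{for all large }L .
\]
All the likelihood ratios are uniformly bounded, and $\ell$ is bounded and
Lipschitz. Averaging (\ref{eq:risk}) over the signs and letting $L\to\infty$
therefore gives
\begin{equation}\label{eq:riskbar}
E_{\bar P_u}\,\ell\big[n^{1/2}\{T_n(m_0)-\theta(\bar P_u)\}\big]\leq\rho,
\qquad u=tn^{-1/2},
\end{equation}
for every $t$ and all large $n$.

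\emph{The parametric bound.} The density $\bar\Lambda$ is a polynomial in $u$
with bounded coefficients. The family $\bar P_u$ is therefore differentiable
in quadratic mean at $u=0$. Its information and the derivative of its target
value are
\[
I=\sum_bP_0m_{0,b}^2+P_0(gh^2/\sigma_0^2)>0,\qquad
\dot\theta=\sum_bP_0m_{0,b}^2+P_0h .
\]
Consider the limit inferior in $n$ of the maximum of the left side of
(\ref{eq:riskbar}) over a finite set of values of $t$. The local asymptotic
minimax theorem \citep[Theorem~8.11]{vdv1998} states that its supremum over
finite sets is at least $\mathcal L(\dot\theta^2/I)$. Hence
$\rho\geq\mathcal L(\dot\theta^2/I)$. Finally,
\[
\dot\theta^2/I\geq2\dot\theta-I
=2P_0h-P_0(gh^2/\sigma_0^2)+\sum_bP_0m_{0,b}^2 .
\]
The right side is continuous in $h\in L_2(P_0)$, so its supremum over our
dense set of functions is $\bar V(P_0)$. This proves (\ref{eq:claim}) and the
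theorem.
\end{proof}

\end{document}
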